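\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\maxV}{max_V}
\DeclareMathOperator{\maxS}{max_S}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\co}{co}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A Short Proof of Completeness for Domain-Theoretic\\
Lipschitz Analysis of Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
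A short proof is given of the completeness theorem of Zhou, Shaikh, Li,
and Farjudian: bisection with pruning converges to the maximum value and
the maximum set of any Scott-continuous interval function. The proof
passes to the limit in the pruning test along a branch of the search
tree, and uses only K\"onig's lemma. Soundness, Scott-continuity of the
two maximum operators, and their computability are derived from the same
argument. Two corrections to the original statements are shown to be
necessary. The stopping rule can halt before the maximum set has been
approximated, and the interval chain rule can overestimate the Lipschitz
constant of a general position $\ReLU$ network regardless of the number
of bisections. Both defects are repaired. For continuously differentiable
activations, the original objective function is proved to be exact.
\end{abstract}

\noindent
\textbf{Keywords:} domain theory, branch and bound, K\"onig's lemma,
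neural network, Lipschitz constant

\noindent
\textbf{MSC classes:} 06B35, 65G40, 90C26, 49J52

\section{Introduction}
\label{sec:intro}

The Lipschitz constant of a neural network over a region bounds the effect
of input perturbations within that region. It can be estimated by
maximizing the norm of the gradient. For activations such as $\ReLU$, the
gradient at a point may be a set, and its norm is then an interval. One is
thus led to maximize a function whose values are intervals even at single
points.

Zhou, Shaikh, Li, and Farjudian~\cite{ZSLF} proposed a validated algorithm
for this problem. It evaluates a Scott-continuous interval function on a
list of boxes, discards those which cannot contain a maximum point, and
bisects the others. Their central result is the \emph{completeness
theorem} \cite[Section~4.4]{ZSLF}, according to which the enclosures so
obtained converge to the maximum value and to the maximum set.

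We prove this theorem by following a point down the search tree. If its
box is discarded, then the point is not a maximum point. If its box is
never discarded, then the box shrinks to the point, and the inequalities
which kept it in the list hold in the limit. These inequalities, together
with K\"onig's lemma, identify both limits.

\subsection{Related work}

The closest work is~\cite{ZSLF}, which contains the only proof we know of
in this generality. That proof relies on a separate soundness lemma, on
semicontinuity of the end points of the function, and on compactness of the
maximum set. It compares the algorithm with an unpruned grid, surrounds
each point with a cluster of up to $2^n$ grid boxes, and extracts a finite
subcover. Neighborhood estimates are made in turn for the upper end point,
the lower end point, and the maximum set. Scott-continuity of the maximum
operators takes another covering argument. None of these steps is needed
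below.

Interval branch and bound has a classical convergence theory; see Moore and
Ratschek~\cite{MR} and Csendes and Ratz~\cite{CR}, and, for discontinuous
objectives, Wechsung and Barton~\cite{WB}. The idea of examining infinite
nested sequences of boxes is standard in branch and bound, and we take it
from there; see Horst and Tuy~\cite[Chapter~IV]{HT}. That theory concerns
real-valued objectives, and its usual hypothesis is that the gap between
the bounds vanishes as the boxes shrink
(cf.~\cite[Section~6.2.3]{Ambridge}). Here the gap may persist, so each end
point has a limit of its own. Compactness also underlies the maximum
functionals of Simpson~\cite{Simpson} and of Edalat and
Escard\'o~\cite{EE} in exact real computation.

General position $\ReLU$ networks are due to Jordan and Dimakis~\cite{JD}.
Lemma~\ref{lem:patterns} is the convex hull form of their Theorem~2. We
prove it using the triangular form and the linear independence condition of
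Griewank and Walther~\cite{GW}. Keeping track of activation patterns, as we
do for these networks, is also the basis of the exact methods
in~\cite{JD,LipBaB,ExLipBaB}.

\subsection{Contributions}

\begin{description}
\item[Completeness:] We give a direct proof of convergence for every
  Scott-continuous interval function and every finite union of boxes
  (Theorem~\ref{thm:completeness}).

\item[Consequences:] The same argument yields soundness
  (Corollary~\ref{cor:outputs}), convergence when the precision grows
  during the run (Proposition~\ref{prop:precision}), and Scott-continuity
  and computability of the maximum operators
  (Theorem~\ref{thm:computability}). Networks are treated in
  Theorems~\ref{thm:relu} and~\ref{thm:smooth}.

\item[Corrections:] Two statements of~\cite{ZSLF} fail as printed. First,
  completeness is stated there for the algorithm with its stopping rule,
  whereas the proof lets the iteration continue. This matters only for the
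  maximum set, and only when the value is found exactly after finitely many
  rounds (Example~\ref{ex:stop}). Corollary~\ref{cor:outputs} determines
  the limit in every case and amends the rule. Second, the application to
  general position $\ReLU$ networks is false for the objective function
  used there (Example~\ref{ex:relu}). We prove it for a sharper one.
\end{description}

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation. The main proof is in
Section~\ref{sec:max}, and depends only on Section~\ref{sec:domains}.
Sections~\ref{sec:computability}--\ref{sec:smooth} deal with computability
and with networks, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Domain Theory}
\label{sec:domains}

A \emph{box} is a product of $n$ non-empty compact intervals. We write
$\I X$ for the boxes contained in $X \subseteq \R^n$, ordered by reverse
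inclusion, and identify a point $x$ with the box $\{x\}$. Adjoining
$\bot = \R^n$ to the boxes of $\R^n$ gives the domain $\I\R^n_\bot$, and
adjoining it to the non-empty compact sets gives $\K\R^n_\bot$. Suprema of
chains are intersections. Hence, a Scott-continuous map
$f : \I X \to \I\R_\bot$ satisfies:
\begin{equation}
  \label{eq:scott}
  c \subseteq b \implies f(c) \subseteq f(b),
  \qquad\qquad
  b_1 \supseteq b_2 \supseteq \cdots \implies
  f\Bigl(\bigcap_i b_i\Bigr) = \bigcap_i f(b_i).
\end{equation}
We write $f(b) = [\ell(b), u(b)]$. End points are taken in the extended
real line, and the value $\bot$ is read as $[-\infty,+\infty]$. As
in~\cite{ZSLF}, the \emph{maximum value} and the \emph{maximum set} are:
\begin{equation*}
  \maxV(f,X) := \Bigl[\,\sup_{x \in X} \ell(x),\ \sup_{x \in X} u(x)\Bigr],
  \qquad
  \maxS(f,X) := \{x \in X \mid f(x) \cap \maxV(f,X) \neq \emptyset\}.
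\end{equation*}
Both depend only on the values of $f$ at points.

\subsection{Clarke-Gradient}

Let $N : \R^n \to \R$ be locally Lipschitz, and let $E$ be any Lebesgue
null set outside which $N$ is differentiable. By
\cite[Theorem~2.5.1]{Clarke}, the Clarke-gradient of $N$ at $x$ is the
convex hull:
\begin{equation}
  \label{eq:clarke}
  \partial N(x) = \co \Bigl\{ \lim_{i \to \infty} \nabla N(y_i)
  \Bigm| y_i \to x,\ y_i \notin E, \text{ and the limit exists} \Bigr\}.
\end{equation}
This set is non-empty, compact, and convex. Therefore,
$\norm{\partial N}_1(x) := \{\norm{\xi}_1 \mid \xi \in \partial N(x)\}$ is
a compact interval. For perturbations measured in $\norm{\cdot}_\infty$,
the aim of Lipschitz analysis is to maximize $\norm{\partial N}_1$.

\section{Validated Local Robustness Analysis}

\subsection{Maximization Algorithm}
\label{sec:max}

Let $B_1$ be a non-empty finite list of boxes with union $X$, and let
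$f : \I X \to \I\R_\bot$ be Scott-continuous. Round $i$ of
\cite[Algorithm~1]{ZSLF} consists of three steps:
\begin{enumerate}[label=(\arabic*)]
\item Set $\ell_i := \max_{b \in B_i} \ell(b)$,
  $u_i := \max_{b \in B_i} u(b)$, and $I_i := [\ell_i,u_i]$.
\item \emph{Retain} $b \in B_i$ if $\ell_i \in f(b)$. Otherwise
  $u(b) < \ell_i$, and $b$ is \emph{discarded}. Let $\hat B_i$ be the list
  of retained boxes, and $K_i$ their union.
\item Bisect each retained box in every coordinate. The resulting boxes are
  its \emph{children}, and $B_{i+1}$ is the list of all the children.
\end{enumerate}
We first let the iteration run forever. A \emph{branch} is a sequence
$b_1, b_2, \ldots$ which starts in $B_1$, passes from parent to child, and
either is infinite or ends in a discarded box. A point \emph{lies on} a
branch if it belongs to all of its boxes. Every $x \in X$ lies on a branch,
because a retained box is covered by its children. By~\eqref{eq:scott}:
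\begin{enumerate}[label=(\alph*)]
\item \label{it:mono} The value of a box contains the values of its
  children and of its points.
\item \label{it:limit} Exactly one point $x$ lies on an infinite branch
  $(b_i)$, and $\ell(b_i) \to \ell(x)$ and $u(b_i) \to u(x)$.
\end{enumerate}

\begin{lemma}[\textbf{K\"onig}]
  \label{lem:konig}
  If a property is inherited by parents from their children, and holds for
  some box of each $B_i$, then it holds for all the boxes of some infinite
  branch.
\end{lemma}

\begin{proof}
  One of the finitely many boxes of $B_1$ has infinitely many descendants
  with the property. So does one of its finitely many children, and so on.
\end{proof}

\begin{theorem}[\textbf{Completeness}]
  \label{thm:completeness}
  The sequences $(I_i)$ and $(K_i)$ decrease under inclusion, and:
  \begin{equation*}
    \bigcap_i I_i = \maxV(f,X), \qquad \bigcap_i K_i = \maxS(f,X).
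  \end{equation*}
\end{theorem}

\begin{proof}
  A box attaining $\ell_i$ is retained, and every box of $B_{i+1}$ has a
  retained parent. By~\ref{it:mono}, both sequences therefore decrease.
  Write $[\lambda,\mu] := \bigcap_i I_i$.

  Let $x$ lie on a branch $(b_i)$. If the branch ends at $b_i$, then
  $u(x) \leq u(b_i) < \ell_i \leq \lambda$. If it is infinite, then
  $\ell(b_i) \leq \ell_i \leq u(b_i) \leq u_i$ for all $i$, and we pass to
  the limit using~\ref{it:limit}. Thus:
  \begin{equation}
    \label{eq:dichotomy}
    \begin{cases}
      u(x) < \lambda, & \text{if the branch is finite},\\
      \ell(x) \leq \lambda \leq u(x) \leq \mu,
        & \text{if the branch is infinite}.
    \end{cases}
  \end{equation}

  \begin{description}
  \item[$\maxV$:] In both cases, $\ell(x) \leq \lambda$ and
    $u(x) \leq \mu$. The first bound is sharp, since $\ell(x) \geq \ell_i$
    at each point of a box attaining $\ell_i$. The second is attained,
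    since Lemma~\ref{lem:konig} gives an infinite branch with
    $u(b_i) \geq \mu$ throughout, and its point has $u(x) \geq \mu$
    by~\ref{it:limit}. Hence, $\maxV(f,X) = [\lambda,\mu]$.

  \item[$\maxS$:] By~\eqref{eq:dichotomy}, $f(x)$ meets $[\lambda,\mu]$ if
    and only if $x$ lies on an infinite branch. By Lemma~\ref{lem:konig},
    applied to the property $x \in b$, this holds if and only if $x$
    belongs to every $K_i$. \qedhere
  \end{description}
\end{proof}

In particular, the end points of $I_i$ converge to those of $\maxV(f,X)$.
As the $K_i$ are nested, non-empty, and compact, the set $\maxS(f,X)$ is
non-empty and compact, and is their limit in the Hausdorff metric.

We now add the stopping rule of~\cite{ZSLF}. Given
$m_\iota, m_b \in \mathbb{N}$ and $\delta \geq 0$, the algorithm returns
$(I_\tau,K_\tau)$, where $\tau$ is the first round $i$ at which:
\begin{equation}
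  \label{eq:stop}
  i \geq m_\iota \quad \text{or} \quad 2^n |\hat B_i| \geq m_b
  \quad \text{or} \quad u_i - \ell_i \leq \delta.
\end{equation}

\begin{corollary}[\textbf{Soundness and limit of the outputs}]
  \label{cor:outputs}
  The algorithm halts, and its output encloses $\maxV(f,X)$ and
  $\maxS(f,X)$. As $m_\iota, m_b \to \infty$ and $\delta \to 0$:
  \begin{enumerate}[label=(\roman*)]
  \item If no $I_i$ is a singleton, the output tends to
    $(\maxV(f,X), \maxS(f,X))$.
  \item If $I_j$ is the first singleton, the output is eventually
    $(\maxV(f,X), K_j)$.
  \item If the last test in~\eqref{eq:stop} is replaced with
    $\max\{u_i - \ell_i, 2^{-i}\} \leq \delta$, the output tends to
    $(\maxV(f,X), \maxS(f,X))$ for every $f$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The first test ensures halting, and each term of a sequence of sets
  contains the intersection. At a fixed round with $\ell_i < u_i$, all
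  three tests fail once $m_\iota$ and $m_b$ are large and $\delta$ is
  small. Under the amended rule, this is true at every fixed round. Hence,
  $\tau \to \infty$ in (i) and (iii). In (ii), eventually $\tau = j$, and
  $I_j = \bigcap_i I_i$.
\end{proof}

In~\cite{ZSLF}, the conclusion of (i) is asserted without its hypothesis.
In case (ii), however, $K_j$ may be too large.

\begin{example}
  \label{ex:stop}
  Let $B_1$ consist of $X = [-1,1]$, and let $f$ be the interval extension
  of $\partial \ReLU$ given by $f(b) = \{1\}$ if $b \subseteq (0,\infty)$,
  $f(b) = \{0\}$ if $b \subseteq (-\infty,0)$, and $f(b) = [0,1]$
  otherwise. Then $I_1 = I_2 = [0,1]$, $I_3 = \{1\}$, and
  $K_3 = [-1/2,1]$. For all $m_\iota \geq 3$, $m_b \geq 5$, and
  $0 \leq \delta < 1$, rule~\eqref{eq:stop} returns the set $[-1/2,1]$,
  whereas $\maxS(f,X) = [0,1]$.
\end{example}

\subsection{Computability}
\label{sec:computability}

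The function may be refined at the same time as the boxes.

\begin{proposition}
  \label{prop:precision}
  Let $(f_i)$ be a chain of Scott-continuous maps with supremum $f$, so
  that $f_i(b)$ decreases to $f(b)$ for each $b$.
  Theorem~\ref{thm:completeness} remains true if the boxes of $B_i$ are
  evaluated with $f_i$.
\end{proposition}

\begin{proof}
  The proof uses the values of the boxes only through~\ref{it:mono}
  and~\ref{it:limit}, in which points are still evaluated with $f$.
  Property~\ref{it:mono} holds by monotonicity. For~\ref{it:limit}, along
  an infinite branch with point $x$ we have:
  \begin{equation*}
    \bigcap_i f_i(b_i) = \bigcap_j \bigcap_i f_j(b_i)
    = \bigcap_j f_j(x) = f(x). \qedhere
  \end{equation*}
\end{proof}

We use the following standard facts~\cite{AJ,Smyth,ES}. Together with
$\bot$, the rational boxes form a basis of $\I\R^n_\bot$, and their finite
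unions form a basis of $\K\R^n_\bot$. In both domains, the way-below
relation $e \ll c$ means that $c$ lies in the interior of $e$. The
Scott-continuous maps $\I\R^n_\bot \to \I\R_\bot$ form a domain $D$. It has
a countable basis of rational step functions, which can be evaluated
exactly on rational boxes, with rational intervals or $\bot$ as values. A
monotone map $\Phi$ between these domains is Scott-continuous if it
preserves suprema of increasing sequences. It is then \emph{computable} if
$e \ll \Phi(d)$ is semi-decidable for basis elements $d$ and $e$. An
element $c$ is computable if $e \ll c$ is semi-decidable. Computable maps
are closed under composition and preserve computable elements, and the
computable elements of $D$ are the computable maps.

When $\maxV(f,X)$ is regarded as an element of $\I\R_\bot$, an unbounded
interval is read as $\bot$. This convention preserves intersections of
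decreasing sequences.

\begin{theorem}[\textbf{Scott-continuity and computability}]
  \label{thm:computability}
  For a non-empty finite union of boxes $X$, the operators
  $\maxV(\cdot,X) : D \to \I\R_\bot$ and
  $\maxS(\cdot,X) : D \to \K\R^n_\bot$ are Scott-continuous. If the boxes
  are rational, both operators are computable.
\end{theorem}

\begin{proof}
  Shrinking the values of $f$ shrinks $\maxV(f,X)$, and hence
  $\maxS(f,X)$, so both operators are monotone. Let $(f_i)$ be a chain with
  supremum $f$, and consider the run of Proposition~\ref{prop:precision}.
  Its first $j$ rounds are also those for the chain
  $f_1, \ldots, f_j, f_j, \ldots$, whose supremum is $f_j$. Therefore:
  \begin{equation*}
    \maxV(f,X) \subseteq \maxV(f_j,X) \subseteq I_j, \qquad
    \maxS(f,X) \subseteq \maxS(f_j,X) \subseteq K_j.
  \end{equation*}
  Intersecting over $j$ proves Scott-continuity.

  Computability now follows as in~\cite{ZSLF}. For a rational step function
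  $f$, each round is an exact rational computation. By
  Theorem~\ref{thm:completeness} and compactness, $e \ll \maxV(f,X)$ if and
  only if $e \ll I_i$ for some $i$, and $C \ll \maxS(f,X)$ if and only if
  $C \ll K_i$ for some $i$. For basis elements $e$ and $C$, and each $i$,
  these conditions are decided by finitely many comparisons of rationals.
\end{proof}

\subsection{General Position ReLU Networks}
\label{sec:relu}

Consider a feedforward regressor with weights $W_i$, biases $\beta_i$, and
activations $\sigma_i$:
\begin{equation*}
  N(x) = W_{H+1}\, \sigma_H\bigl(W_H \cdots \sigma_1(W_1 x + \beta_1)
  \cdots + \beta_H\bigr).
\end{equation*}
The \emph{canonical extension} of a continuous map $\varphi$ sends a box
$b$ to the smallest box containing $\varphi(b)$, and $\bot$ to $\bot$. It
agrees with $\varphi$ on points. By uniform continuity on boxes, it is
Scott-continuous, and it is computable if $\varphi$ is.

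The objective function of~\cite{ZSLF} is built as follows. A box $b$ is
propagated through the layers by canonical extensions, and the (Clarke)
derivative of each activation is enclosed over the box that reaches it.
Evaluating the chain rule in interval arithmetic gives a box
$\tilde L(N)(b) = \prod_j A_j$, and the objective is the interval sum
$f_N(b) := \sum_j \{|a| \mid a \in A_j\}$. With the norm written out, the
theorems of \cite[Sections~4.7 and~4.8]{ZSLF} assert that $f = f_N$
satisfies:
\begin{equation}
  \label{eq:exact}
  \maxV(f,X) = \maxV(\norm{\partial N}_1, X), \qquad
  \maxS(f,X) = \maxS(\norm{\partial N}_1, X).
\end{equation}

Suppose that all the activations are $\ReLU$. Number the $k$ hidden neurons
layer by layer, let $z_j : \R^n \to \R$ be the pre-activation of neuron
$j$, and put $H_j := z_j^{-1}(0)$. The network is in \emph{general
position}~\cite{JD} if, for each set $J$ of neurons, $\bigcap_{j \in J} H_j$
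is a finite union of $(n-|J|)$-dimensional polyhedra. The union may be
empty, and must be so if $|J| > n$.

\begin{example}
  \label{ex:relu}
  Let $N(x) = \ReLU(x_1 - x_2) + \ReLU(x_2 + 2)$ and $X = [-1,1]^2$. The
  lines $H_1$ and $H_2$ meet in one point, so $N$ is in general position.
  On $X$ we have $N(x) = \max\{x_1,x_2\} + 2$. Off the diagonal, the
  gradient is $(1,0)$ or $(0,1)$, and $f_N(x) = \{1\}$. On the diagonal,
  $\partial N(x)$ is the segment joining these two vectors, whereas
  $\tilde L(N)(x) = [0,1]^2$ and $f_N(x) = [0,2]$. Hence:
  \begin{equation*}
    \maxV(\norm{\partial N}_1, X) = [1,1], \qquad \maxV(f_N,X) = [1,2].
  \end{equation*}
  After a small change of the parameters, $H_1$ still crosses $X$, $H_2$
  still misses $X$, the lines are not parallel, and these end points change
  only slightly. So~\eqref{eq:exact} fails for $f_N$ on an open set of
  general position networks.
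\end{example}

The loss comes from enclosing the gradients in a box before taking the
norm, and we avoid it as follows. For $s \in \{0,1\}^k$, let $g_s$ be the
gradient of the affine function obtained from $N$ by replacing the $j$-th
$\ReLU$ with multiplication by $s_j$, for every $j$. Let $Z_j(b)$ be the
interval propagated from $b$ to the input of neuron $j$. Define $S(b)$ as
the set of patterns $s$ such that, for all $j$:
\begin{equation}
  \label{eq:signs}
  Z_j(b) \subseteq (0,\infty) \implies s_j = 1, \qquad
  Z_j(b) \subseteq (-\infty,0) \implies s_j = 0.
\end{equation}
The new objective is
$f_N^*(b) := \bigl\{ \norm{\xi}_1 \bigm| \xi \in \co\{g_s \mid s \in S(b)\}
\bigr\}$.

\begin{lemma}
  \label{lem:patterns}
  If $N$ is in general position, then
  $\partial N(x) = \co\{g_s \mid s \in S(x)\}$ for every $x \in \R^n$.
\end{lemma}

\begin{proof}
  The set $E := \bigcup_j H_j$ is null. At $y \notin E$, the set $S(y)$
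  consists of one pattern $s$, and $\nabla N(y) = g_s$. If $y$ is close to
  $x$, then $s \in S(x)$. By~\eqref{eq:clarke}, it remains to show that
  each $s \in S(x)$ occurs at points $y \notin E$ arbitrarily close to $x$.

  Let $J := \{j \mid z_j(x) = 0\}$. Near $x$, the neurons outside $J$ keep
  their signs, and so act linearly. Eliminating them, we obtain vectors
  $a_j$ and numbers $c_{jr}$ such that, for all small $h$:
  \begin{equation*}
    z_j(x+h) = a_j \cdot h
    + \sum_{r \in J,\ r < j} c_{jr} \ReLU(z_r(x+h)) \qquad (j \in J).
  \end{equation*}
  By induction on $j$, these values all vanish if and only if
  $a_j \cdot h = 0$ for all $j \in J$. By general position, the solution
  space of this system has dimension at most $n - |J|$, so the $a_j$ are
  linearly independent. We can therefore choose $h \in \R^n$ with:
  \begin{equation*}
    a_j \cdot h = (2 s_j - 1) - \sum_{r \in J,\ r < j} c_{jr} s_r
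    \qquad (j \in J).
  \end{equation*}
  For small $t > 0$, induction on $j$ gives $z_j(x+th) = t(2s_j - 1)$ for
  all $j \in J$. Thus, $x + th \notin E$, and its pattern is $s$.
\end{proof}

\begin{theorem}
  \label{thm:relu}
  Let $N$ be a general position $\ReLU$ network, and $X$ a non-empty finite
  union of boxes. Then $f_N^*$ is Scott-continuous and
  satisfies~\eqref{eq:exact}, so the iteration applied to $f_N^*$ converges
  to the maximum value and the maximum set of $\norm{\partial N}_1$. Both
  are computable if the boxes are rational and the weights and biases are
  computable.
\end{theorem}

\begin{proof}
  Each $Z_j$ is Scott-continuous. Hence, a premise of~\eqref{eq:signs}
  persists when $b$ shrinks, and if it holds at the intersection of a chain
  $(b_i)$, then it holds at some $b_i$. So $S(b_i)$ decreases and
  eventually equals $S(\bigcap_i b_i)$, which makes $f_N^*$
  Scott-continuous. By Lemma~\ref{lem:patterns}, $f_N^*$ agrees with
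  $\norm{\partial N}_1$ on points. This gives~\eqref{eq:exact}, and
  Theorem~\ref{thm:completeness} gives convergence.

  For computable parameters and rational $b$, the premises
  of~\eqref{eq:signs} are semi-decidable. Imposing those confirmed within
  $t$ steps gives decreasing sets $S_t$, eventually equal to $S(b)$. The
  extrema of $\norm{\cdot}_1$ over $\co\{g_s \mid s \in S_t\}$ are
  computable, being extrema of a computable function over a simplex. We
  semi-decide $e \ll f_N^*(b)$ by searching for a $t$ at which both lie in
  the interior of $e$. Thus, $f_N^*$ is computable, and
  Theorem~\ref{thm:computability} applies.
\end{proof}

\subsection{Differentiable Networks}
\label{sec:smooth}

For smooth activations, the objective of~\cite{ZSLF} needs no change.

\begin{theorem}
  \label{thm:smooth}
  Let the activations of $N$ be continuously differentiable, and let $X$ be
  a non-empty finite union of boxes. Then $f_N$ is Scott-continuous and
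  satisfies~\eqref{eq:exact}, so the iteration applied to $f_N$ converges
  to the maximum value and the maximum set of $\norm{\partial N}_1$. Both
  are computable if the boxes are rational and the weights, the biases, the
  activations, and their derivatives are computable.
\end{theorem}

\begin{proof}
  The map $f_N$ is a composition of canonical extensions of continuous
  maps. It is therefore Scott-continuous, and computable under the stated
  assumptions. At a point $x$, it performs the ordinary chain rule and
  returns $\{\norm{\nabla N(x)}_1\}$. This equals $\norm{\partial N}_1(x)$
  by~\eqref{eq:clarke} and the continuity of $\nabla N$. Now apply
  Theorems~\ref{thm:completeness} and~\ref{thm:computability}.
\end{proof}

\begin{remark}
  We have read `differentiable' in~\cite{ZSLF} as continuous
  differentiability of the activations. Pointwise differentiability would
  not suffice. The function $\sigma(t) = t^2 \sin(1/t)$, with
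  $\sigma(0) = 0$, is Lipschitz and differentiable, but
  $\partial \sigma(0) = [-1,1]$. The two-neuron network
  $N(x) = \sigma(x) - \sigma(x)$ vanishes identically, yet
  $f_N(0) = [0,2]$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

Completeness comes down to the alternative~\eqref{eq:dichotomy}, which is
the pruning test itself, read at a point. The proof does not use the
geometry of bisection. It applies to any rule which divides each retained
box into finitely many boxes, provided that infinite branches shrink to
points.

Whether the limit describes a given network depends only on the values of
the objective at points. For general position $\ReLU$ networks, $f_N^*$ has
the right values, but one evaluation may involve up to $2^k$ patterns. We
make no claim about efficiency or about the rate of convergence.

\end{document}
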